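# A Short Proof of the Regret Bounds for Thresholded Linear Bandits

Claude

*Autonomous unpublished manuscript*

## Abstract

In a thresholded linear bandit, each arm in $[0,1]^d$ has a known linear cost, and the expected revenue jumps by an unknown amount $\Delta$ across an unknown hyperplane. Mehta et al. (2023) proved problem-dependent and worst-case regret bounds for their algorithms Leftist ($d=1$) and MD-Leftist. We derive all of these bounds from one short, self-contained argument. It rests on a single loop invariant and on the observation that, under the hypotheses of the theorems, some optimal arm lies on a coordinate axis. The argument needs no regularity assumption on the normal vector. It also shows that a simpler algorithm has regret $O(\sqrt{dT}\log T)$ under the same hypotheses, improving the earlier $d^{1.5}\log d$ dependence on dimension.

## 1 INTRODUCTION

A learner facing a discontinuous reward must decide whether the jump is worth paying for and, if so, find the cheapest way to reach it. Mehta et al. (2023) formalized this task as the *thresholded linear bandit* problem. Their main results are regret bounds for Leftist (their Theorems 5 and 6) and for MD-Leftist (their Theorems 14 and 15). The proofs occupy three appendices with about fifty numbered statements. A version of their motivating example suggests why much less suffices.

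**A Vendor Who Needs One Feature** A vendor can improve $d$ features of a good, and raising feature $j$ to its maximum costs $v_j$. Once the good's utility passes a threshold, expected revenue rises by $\Delta$. The cheapest way to pass the threshold is to buy features in decreasing order of utility per dollar. But a sensible vendor never spends more than $\Delta$. If $\Delta\le\min_j v_j$, this money runs out by the time the first feature is full, so the rest of the order is irrelevant.

Both multi-dimensional theorems of Mehta et al. assume an inequality stronger than $\Delta\le\min_jv_j$. Our proof therefore follows only the first coordinate that MD-Leftist selects. It needs no exchange argument for fractional knapsack, no guarantee for the whole sorted order, and no stability analysis of the greedy solution.

Our second idea concerns the outer loop, which works at scale $2^{-r}$ in epoch $r$. If the jump is worth buying, then $\Delta\le 2^{-r}$ for as long as the loop runs. So, whichever arm is optimal, the regret of a pull is at most its cost plus $2^{-r}$. Bounding the regret then amounts to counting pulls, with no case analysis on the size of $\Delta$.

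We obtain three results:

- One regret lemma gives the problem-dependent and worst-case bounds together, in every dimension.
- The lemma yields the four theorems for Leftist and MD-Leftist, without the assumption that the nonzero coordinates of the normal vector are bounded away from zero.
- It also yields a better dependence on $d$ for a variant that bisects each axis.

Section 2 fixes notation. Section 3 proves the regret lemma and treats Leftist. Section 4 treats the multi-dimensional case, with MD-Leftist's subroutines checked in Appendix A. Section 5 concludes.

## 2 PROBLEM SETTING

In each of $T\ge3$ rounds, the learner pulls an arm $a\in[0,1]^d$ and pays $\langle v,a\rangle$, where $v\in(0,\infty)^d$ is known. It observes an independent Bernoulli revenue with mean
$$\mu(a)=p_0+\Delta\cdot\mathbf 1[\langle\theta^*,a\rangle\ge\tau].$$
The parameters $p_0$, $\Delta\in(0,1]$, $\tau>0$ and $\theta^*\in[0,\infty)^d$ are unknown, and $\|\theta^*\|_2=1$. An arm is *positive* if $\langle\theta^*,a\rangle\ge\tau$ and *negative* otherwise. Arm $\mathbf 0$ is negative and, as in Mehta et al., arm $\mathbf 1$ is assumed positive.

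Let $H=\{a:\langle\theta^*,a\rangle=\tau\}$, and let $v^*$ be the least cost of a positive arm. We say that *$H$ is optimal* if $v^*\le\Delta$. Otherwise, $\mathbf 0$ is the best arm. Put $\Delta_*=\Delta$ if $H$ is optimal and $\Delta_*=0$ if not. The gap of arm $a$ is
$$g(a)=(\Delta-v^*)_++\langle v,a\rangle-\Delta\cdot\mathbf 1[a\text{ is positive}]\ \le\ \Delta_*+\langle v,a\rangle. \tag{1}$$
The regret $\mathcal R_T$ is the expected sum of the gaps of the pulled arms. We write
$$L=\log T,\qquad U=\min\Big\{\sqrt{TL},\ \frac{L}{|\Delta-v^*|}\Big\},\qquad w_j=\frac{\theta^*_j}{v_j},\qquad w^*=\max_jw_j .$$
All constants in $O(\cdot)$ are absolute.

**Proposition 1.** *We have $v^*\ge\tau/w^*$. If $H$ is optimal, and either $d=1$ or $\Delta\le\min_jv_j$, then some positive arm of cost $v^*$ lies on a coordinate axis.*

*Proof.* A positive arm satisfies $\tau\le\sum_jw_jv_ja_j\le w^*\langle v,a\rangle$. If $w_j=w^*$, the point $(\tau/\theta^*_j)\mathbf e_j\in H$ costs exactly $\tau/w^*$. It lies in the cube when $d=1$ because arm $1$ is positive, and otherwise because its cost is at most $v^*\le\Delta\le v_j$. □

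We use two standard results.

- *Hoeffding (1963).* If $X$ is a sum of $m$ independent variables, each lying in an interval of length $s$, then $\Pr(|X-\mathsf EX|\ge t)\le2\exp(-2t^2/(ms^2))$.
- *Auer et al. (2002, Theorem 1).* On two arms with rewards in $[0,1]$ whose means differ by $h$, UCB has regret at most $8L/h+5h$ over at most $T$ rounds. Their proof uses the range only through Hoeffding's inequality for each arm, so subtracting a fixed cost from each arm's reward changes nothing.

The regret of UCB is also at most $hT$. Hence, relative to the better of its two arms, it is at most
$$5h+\min\{8L/h,\ \sqrt{8TL}\}. \tag{2}$$

**Related Work** The closest work is Mehta et al. (2023), and we know of no other proof of their bounds. The algorithms Leftist and MD-Leftist, the scores $w_j$, and the domination idea behind condition (3) below are theirs. Our Lemma 5 condenses their stopping-time lemmas. Appendix A reuses their calculation for comparing two coordinates and reproves the small part of their sorting guarantee that we need. Proposition 1 is the one-item case of the greedy rule for fractional knapsack (Dantzig, 1957). What we add is the observation that this case suffices, together with the common accounting of Lemma 6.

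Halving invariants are familiar from phased elimination (Auer and Ortner, 2010), and bisection with repeated queries is standard (see Karp and Kleinberg, 2007). In one dimension, Cesa-Bianchi et al. (2019) locate jumps before running UCB, and Bacchiocchi et al. (2025) handle many jumps by halving a detection threshold. Nguyen (2025) studies a variant whose positive region is a union of axis-parallel halfspaces. We have seen only the abstract of that thesis, and we claim no priority for searching axis by axis.

## 3 ONE-DIMENSIONAL CASE

### 3.1 Leftist Algorithm

Leftist and MD-Leftist share an outer loop, which we state for general $d$. With the original confidence parameter $\delta=1/T^2$, set
$$c_r=2^{-r},\quad \varepsilon_r=\frac{c_r}8,\quad \varepsilon_{\min}=L\sqrt{\frac dT},\quad n_r=\Big\lceil\frac{\log(2T^2)}{2\varepsilon_r^2}\Big\rceil,\quad N_r=\Big\lceil\frac{8L}{\varepsilon_r^2}\Big\rceil .$$

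> **Algorithm 1: Outer loop.** Input: a schedule of arms $a_0,a_1,\dots$ and a search routine.
>
> For $r=0,1,2,\dots$:
> 1. If $\varepsilon_r<\varepsilon_{\min}$, commit to arm $\mathbf 0$ for all remaining rounds.
> 2. (*Epoch $r$.*) Pull $\mathbf 0$ and $a_r$, each $n_r$ times. Let $\hat\Delta_r$ be the average revenue of $a_r$ minus that of $\mathbf 0$.
> 3. If $\hat\Delta_r\ge2\varepsilon_r$, call the search to obtain an arm $b$, and run UCB on $\{\mathbf 0,b\}$ for all remaining rounds.

Inside the search, a *batch* is $N_r$ pulls of one arm. Arm $y$ *beats* arm $x$ if its average revenue in a batch exceeds that of $x$ by at least $\varepsilon_r/2$.

> **Algorithm 2: NoisyBinarySearch, $\mathrm{NBS}(x,y)$.**
>
> Take a batch at $x$ and at $y$. While $\|y-x\|_2\ge\varepsilon_{\rm NBS}$, take a batch at $m=(x+y)/2$, and set $x\leftarrow m$ if $y$ beats $m$ and $y\leftarrow m$ otherwise. Return $y$.

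*Leftist* is the case $d=1$ with search $\mathrm{NBS}(0,a_r)$. Its schedule starts at $a_0=1$, with $a_{r+1}=a_r/2$ if $va_r\ge c_r$ and $a_{r+1}=a_r$ otherwise.

**Theorem 2** (Theorems 5 and 6 of Mehta et al.)**.** *Take $\varepsilon_{\rm NBS}=1/T$ and let $\bar v=\max\{1,v\}$. Leftist always has $\mathcal R_T=O(\bar vL\sqrt T)$. If $\tau\le\Delta/v$, then also*
$$\mathcal R_T=O\big(\bar vL^2/\Delta+U\big).$$

**Remark 3.** The original statements suppress the constant $\bar v$. Some dependence on a large $v$ is unavoidable, because Leftist pulls arm $1$ in its first epoch. Their lower bound on $v$ is not needed.

### 3.2 Analysis of the Outer Loop

The three lemmas below hold for any $d$ and any schedule whose coordinates satisfy
$$a_{r,j}\ge\min\{1,\ c_r/v_j\}\qquad\text{for all }r,j. \tag{3}$$
Condition (3) says that $a_r$ dominates, coordinate by coordinate, every arm of cost at most $c_r$. Since gaps are nonnegative, we may let the epochs and the search run to completion even past round $T$.

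Let $\mathcal E$ be the event that $|\hat\Delta_r-(\mu(a_r)-p_0)|\le\varepsilon_r$ in every executed epoch. It is determined before the search begins. Call a batch *accurate* if its average differs from its mean by less than $\varepsilon_r/4$.

**Lemma 4.** *We have $\Pr(\mathcal E^c)=O(L/T)$. Given the past, a batch is inaccurate with probability at most $2/T$. If $\Delta\ge\varepsilon_r$ and the batches are accurate, then $y$ beats $x$ exactly when $y$ is positive and $x$ is negative.*

*Proof.* By Hoeffding's inequality, each of the $O(L)$ epochs fails with probability at most $2e^{-n_r\varepsilon_r^2}\le2/T$. Likewise, a batch fails with probability at most $2e^{-N_r\varepsilon_r^2/8}\le2/T$. Two accurate batches estimate $\mu(y)-\mu(x)\in\{0,\pm\Delta\}$ with error less than $\varepsilon_r/2$. □

In particular, under these conditions, NBS started with $x$ negative and $y$ positive keeps them so.

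**Lemma 5 (Invariant).** *On $\mathcal E$, we have $\Delta_*\le c_r$ for every value of $r$ that the loop reaches. If epoch $r$ calls the search, then $a_r$ is positive and $\Delta\ge\varepsilon_r$.*

*Proof.* For the first claim, we may assume that $H$ is optimal. Initially, $\Delta\le1=c_0$. If $\Delta\le c_r$, then $v^*\le c_r$, so $a_r$ is positive by (3). The loop continues only if $\hat\Delta_r<2\varepsilon_r$, which gives $\Delta<3\varepsilon_r<c_{r+1}$.

For the second claim, $\hat\Delta_r\ge2\varepsilon_r$ implies $\mu(a_r)-p_0\ge\varepsilon_r$. □

Both kinds of regret bound come from one scale $\lambda$ and the cost $S$ of the schedule down to that scale:
$$\lambda=\max\{\Delta_*,\ \varepsilon_{\min}\},\qquad S=\sum_{r\ge0:\ c_r\ge\lambda}n_r\langle v,a_r\rangle .$$
Since $n_r,N_r=O(L/c_r^2)$, summing a geometric series gives
$$\sum_{r\ge 0:\ c_r\ge\lambda}(n_r+N_r)\,c_r=O(L/\lambda). \tag{4}$$

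**Lemma 6 (Regret).** *Suppose that no arm the algorithm can pull costs more than $a_0$, and put $M=1+\langle v,a_0\rangle$. Suppose there are $K\ge1$ and $Q\ge0$ such that, on $\mathcal E$, a search called in epoch $r$ has these properties:*

- **(S1)** *Whatever it observes, it takes at most $Q$ batches, and every arm it pulls or returns costs at most $Kc_r$.*
- **(S2)** *If $H$ is optimal and all its batches are accurate, then $g(b)=O(M/T)$.*

*Then*
$$\mathcal R_T=O\Big(\frac{(dL+KQ)L}{\lambda}+S+U\Big).$$

*Proof.* We first bound each stage on $\mathcal E$.

*Committing to $\mathbf 0$.* At this point $\Delta_*\le c_r<8\varepsilon_{\min}$, so $\lambda\le8\varepsilon_{\min}$. The remaining rounds contribute at most
$$T\Delta_*\le T\lambda\le64\,T\varepsilon_{\min}^2/\lambda=64\,dL^2/\lambda.$$
If the loop commits at $r=0$, we are done. Otherwise $\lambda\le1$, so $S\ge L\langle v,a_0\rangle$ and $LM\le L/\lambda+S$. Terms of order $LM$ therefore fit within the claimed bound.

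*Epochs.* By Lemma 5, every executed epoch has $c_r\ge\lambda$. By (1), a pull during that epoch or its search has gap at most $c_r$ plus its cost. By (4), the epochs contribute at most $S+O(L/\lambda)$.

*Search.* By (S1), each arm used from now on has gap at most $2Kc_r$. The search thus contributes at most $QN_r\cdot2Kc_r=O(KQL/\lambda)$. Some batch is inaccurate with probability at most $2Q/T$. In that case we charge the UCB stage $2Kc_rT$, which adds $O(KQ)$ in expectation.

*UCB after an accurate search.* All gaps are at most $M$.

- If $H$ is not optimal, then $g(\mathbf 0)=0$ and (2) gives $O(M+\sqrt{TL})$. Here $\sqrt{TL}\le L\sqrt{dT}=dL^2/\lambda$.
- If $H$ is optimal and $g(\mathbf 0)\le2g(b)$, the whole stage contributes $O(M)$ by (S2).
- Otherwise, the two means differ by at least $g(\mathbf 0)/2=(\Delta-v^*)/2$, and (2) with (S2) gives $O(M+U)$.

Finally, the event $\mathcal E^c$ contributes at most $TM\Pr(\mathcal E^c)=O(LM)$. □

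*Proof (of Theorem 2).* The ratio $va_r/c_r$ starts at $v$. It doubles, with $a_r=1$, for as long as it is below $1$, and afterwards it is constant. Hence (3) holds, and $va_r\le Kc_r$ with $K=2\bar v$. By (4), $S=O(KL/\lambda)$.

NBS takes $Q=O(L)$ batches, all in $[0,a_r]$, which gives (S1). With accurate batches it returns $b\in[\tau,\tau+1/T)$, which gives (S2).

Lemma 6 yields $\mathcal R_T=O(\bar vL^2/\lambda+U)$. The first bound follows from $\lambda\ge L/\sqrt T$ and $U\le\sqrt{TL}$. The second follows because $\lambda\ge\Delta$ when $H$ is optimal. □

## 4 MULTI-DIMENSIONAL CASE

Let $v_{\min}=\min\{1,v_1,\dots,v_d\}$ and $\ell=\lceil\log_2(1/v_{\min})\rceil$, so that $1\le2^\ell v_{\min}<2$. *MD-Leftist* is Algorithm 1 with the schedule
$$a_r=\mathbf 1\quad(r\le\ell),\qquad a_{r,j}=2^{\ell-r}v_{\min}/v_j\quad(r>\ell)$$
and the search below. Given a parameter $\theta_{\min}\in(0,1]$, it uses
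$$\varepsilon_{\rm NBS}=\frac{\theta_{\min}}{d^3T^2},\qquad\gamma=\frac{\theta_{\min}}{d^2T},\qquad\beta=\frac{\varepsilon_{\rm NBS}}\gamma=\frac1{dT},\qquad u=2dc_r+\frac1T .$$

> **Algorithm 3: The search of MD-Leftist** (Algorithms 4–6 of Mehta et al.).
>
> 1. Set $z\leftarrow\mathrm{NBS}(\mathbf 0,a_r)$.
> 2. Merge sort the coordinates, winners first, to get an order $\sigma$. To compare $j$ with $k$, take batches at $\mathbf 0$ and at $z^\pm=z\pm\beta(\mathbf e_j/v_j-\mathbf e_k/v_k)$. If $z^-$ does not beat $\mathbf 0$, then $j$ wins. Otherwise, if $z^+$ does not beat $\mathbf 0$, then $k$ wins. Otherwise they tie. The sorted items are buckets, initially singletons, compared through representatives. Tied buckets are joined, keep either representative, and form the next item of the merged list.
> 3. Set $x\leftarrow\mathbf 0$. For $j=\sigma(1),\dots,\sigma(d)$, take batches at $x$ and at $y=x+\min\{1,(u-\langle v,x\rangle)/v_j\}\,\mathbf e_j$. If $y$ beats $x$, return $\mathrm{NBS}(x,y)$. Otherwise set $x\leftarrow x+\mathbf e_j$.

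We settle two details of the published pseudocode.

- It prints the batch size in steps 2 and 3 without the factor $4$ used in NBS. The original analysis (Lemmas 47 and 69) applies the error bound for NBS batches to these steps, so we use $N_r$ throughout.
- It is undefined if a requested point lies outside the cube or if step 3 ends without returning. In those cases we let the search return $z$.

Proposition 1 suggests a simpler algorithm, which we call *Axis-Leftist*. It is Algorithm 1 with $a_{r,j}=\min\{1,c_r/v_j\}$ and the following search.

> **Algorithm 4: The search of Axis-Leftist.**
>
> For each $j$, take batches at $\mathbf 0$ and at $y_j=a_{r,j}\mathbf e_j$. If $y_j$ beats $\mathbf 0$, run $\mathrm{NBS}(\mathbf 0,y_j)$ with tolerance $\varepsilon_{\rm NBS}=1/(v_jT)$. Return the cheapest output of these runs, or $\mathbf 0$ if there are none.

**Regret Guarantees** Write $P=L\|v\|_1/v_{\min}^2$ and $q=\log(d^3T^2/\theta_{\min})+d\log d$. The first term of $q$ is MD-Leftist's $\log(1/\varepsilon_{\rm NBS})$.

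**Theorem 7** (Theorems 14 and 15 of Mehta et al.)**.** *Suppose that $\Delta\le v_{\min}/16$. Then MD-Leftist satisfies the following.*

1. *If $H$ is optimal, then $\mathcal R_T=O(P+dLq/\Delta+U)$.*
2. *In all cases, $\mathcal R_T=O(P+q\sqrt{dT})$.*
3. *If $\Delta\le\frac12L\sqrt{d/T}$, then $\mathcal R_T=O(P+L\sqrt{dT})$.*

**Theorem 8.** *Suppose that $d=1$ or $\Delta\le\min_jv_j$. Then Axis-Leftist has $\mathcal R_T=O(L\sqrt{dT})$. If $H$ is optimal, then also $\mathcal R_T=O(dL^2/\Delta+U)$.*

**Remark 9.** Expanding $q$ shows that each bound in Theorem 7 is, up to a constant, at most its published counterpart. Here $\theta_{\min}$ is only a tuning parameter and need not bound the nonzero coordinates of $\theta^*$ (their Assumption 13). We also drop the assumption, made in their Appendix B.5.2, that $z$ is bounded away from the boundary of the cube.

The next lemma is proved in Appendix A.

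**Lemma 10.** *If $\Delta\le v_{\min}/16$, then Algorithm 3 satisfies (S1) and (S2) with $K=3d$ and $Q=O(q)$.*

*Proof (of Theorem 7).* For $r>\ell$ we have $c_r\le v_ja_{r,j}<2c_r$, so (3) holds. The epochs $r\le\ell$ contribute $O(L4^\ell\|v\|_1)=O(P)$ to $S$, and the others contribute $O(dL/\lambda)$ by (4). Since $q\ge L$, Lemmas 6 and 10 give
$$\mathcal R_T=O(P+dLq/\lambda+U).$$
Parts 1 and 2 follow from $\lambda\ge\Delta_*$ and $\lambda\ge\varepsilon_{\min}$ respectively. In part 3 we have $\Delta<\varepsilon_{\min}$, so by Lemma 5 the search is never called on $\mathcal E$. Lemma 6 then applies with $Q=0$. □

*Proof (of Theorem 8).* Condition (3) holds with equality, and $a_0$ dominates every arm pulled. Since $\langle v,a_r\rangle\le dc_r$, we have $S=O(dL/\lambda)$. Property (S1) holds with $K=1$ and $Q=O(dL)$.

If $H$ is optimal, then $v^*\le\Delta\le c_r$ by Lemma 5. By Proposition 1, some segment $[\mathbf 0,y_j]$ therefore contains a positive arm of cost $v^*$. With accurate batches, every output of NBS is positive, and the output on that segment costs at most $v^*+1/T$. This proves (S2).

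Lemma 6 gives $\mathcal R_T=O(dL^2/\lambda+U)$, and both bounds follow. □

## 5 DISCUSSION

The regret bounds for Leftist and MD-Leftist follow from the invariant $\Delta_*\le c_r$ and a count of batches. Mehta et al. asked whether the dependence on $d$ can be improved, and Theorem 8 improves it throughout the range covered by their theorems.

When $d>1$ and $\Delta>\min_jv_j$, an optimal arm may need several coordinates, and neither their theorems nor ours apply. Lemma 6 remains valid there, so the remaining task is to design an inexpensive search satisfying (S1) and (S2).

## References

Peter Auer, Nicolò Cesa-Bianchi, and Paul Fischer. Finite-time analysis of the multiarmed bandit problem. *Machine Learning*, 47:235–256, 2002.

Peter Auer and Ronald Ortner. UCB revisited: Improved regret bounds for the stochastic multi-armed bandit problem. *Periodica Mathematica Hungarica*, 61:55–65, 2010.

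Francesco Bacchiocchi, Matteo Castiglioni, Alberto Marchesi, and Nicola Gatti. Regret minimization for piecewise linear rewards: Contracts, auctions, and beyond. arXiv:2503.01701, 2025.

Nicolò Cesa-Bianchi, Tommaso Cesari, and Vianney Perchet. Dynamic pricing with finitely many unknown valuations. In *Algorithmic Learning Theory*, pages 247–273, 2019.

George B. Dantzig. Discrete-variable extremum problems. *Operations Research*, 5(2):266–288, 1957.

Wassily Hoeffding. Probability inequalities for sums of bounded random variables. *Journal of the American Statistical Association*, 58(301):13–30, 1963.

Richard M. Karp and Robert Kleinberg. Noisy binary search and its applications. In *ACM-SIAM Symposium on Discrete Algorithms*, pages 881–890, 2007.

Nishant A. Mehta, Junpei Komiyama, Vamsi K. Potluru, Andrea Nguyen, and Mica Grant-Hagen. Thresholded linear bandits. In *AISTATS*, PMLR 206:6968–7020, 2023.

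Trang Thu Nguyen. *Thresholded Linear Bandits*. MSc thesis, University of Victoria, 2025.

## A Analysis for the search of MD-Leftist

We prove Lemma 10, working on $\mathcal E$ with the search called in epoch $r$. Here $M=1+\|v\|_1$. Lemma 5 gives $c_r\le8\Delta\le v_{\min}/2<2^{-\ell}$. Hence $r>\ell$ and $\langle v,a_r\rangle\le2dc_r$.

### A.1 Cost of the search: (S1)

The two calls to NBS take $O(\log(1/\varepsilon_{\rm NBS}))$ batches, sorting takes $O(d\log d)$, and the loop in step 3 takes at most $2d$. Thus $Q=O(q)$.

The arms in step 1 cost at most $2dc_r$, and $z^\pm$ cost the same as $z$. In step 3, the point $y$ lies in the cube only if $\langle v,x\rangle\le u$. In that case, every arm between $x$ and $y$ costs at most $u$. Finally, $u\le3dc_r$ because $c_r\ge\varepsilon_{\min}\ge1/T$.

### A.2 Correctness of the search: (S2)

Suppose that $H$ is optimal and all batches are accurate. By Lemmas 4 and 5, $z$ is positive and within distance $\varepsilon_{\rm NBS}$ of a negative arm. Therefore
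$$0\le\langle\theta^*,z\rangle-\tau<\beta\gamma. \tag{5}$$

**Leaving the cube in step 2 is harmless.** As $z$ lies on $[\mathbf 0,a_r]$, the numbers $v_jz_j$ have a common value $s\le v_{\min}/2$. If $s\ge\beta$, then $0\le s\pm\beta\le v_{\min}$, so every $z^\pm$ lies in the cube. A return from step 2 therefore implies $g(z)\le\langle v,z\rangle=ds<1/T$. From now on, assume that step 2 finishes.

**The first coordinate is nearly best.** We have $\langle\theta^*,z^\pm\rangle=\langle\theta^*,z\rangle\pm\beta(w_j-w_k)$. By (5), a winner has the larger score, and tied scores differ by less than $\gamma$.

We claim that, in the sorted list of a set $J$, every member of the first bucket has score at least $\max_Jw-(|J|-1)\gamma$. This is clear for singletons. When the lists of $J$ and $J'$ are merged, take a member $i$ of the new first bucket, say with $i\in J$. The first representative of $J$ won or tied against that of $J'$. By the claim for $J'$, this gives $\max_Jw\ge\max_{J'}w-|J'|\gamma$. By the claim for $J$,
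$$w_i\ge\max_Jw-(|J|-1)\gamma\ge\max_{J\cup J'}w-(|J|+|J'|-1)\gamma,$$
which completes the induction.

Since $w^*\|v\|_1\ge\|\theta^*\|_1\ge1$, the coordinate $j=\sigma(1)$ satisfies
$$w_j\ge w^*-d\gamma\ge(1-\eta)w^*,\qquad\text{where }\eta=\frac{\|v\|_1}{dT}.$$

**Step 3 needs only this coordinate.** If $\eta>1/2$, then (1) and (S1) already give $g(b)\le4d\le8\|v\|_1/T$. So let $\eta\le1/2$. By Proposition 1 and Lemma 5, axis $j$ meets $H$ at cost
$$\frac{\tau}{w_j}\le(1+2\eta)v^*\le2\Delta\le\min\{u,v_j\}.$$
The right-hand side is the cost of the first point $y$ in step 3, which lies on this axis. Thus $y$ is positive, and the search returns $b=\mathrm{NBS}(\mathbf 0,y)$. This arm is positive and costs at most $\tau/w_j+v_j\varepsilon_{\rm NBS}$. Hence
$$g(b)\le2\eta v^*+v_j\varepsilon_{\rm NBS}\le3\|v\|_1/T .$$
This proves (S2). □
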